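# A Limit Law for Random Finite Approximations of Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

W. F. Tyndall [18] and N. Levinson [9] obtained their duality theorems for continuous linear programs as limits of the finite duality theorem, and H.-C. Wu [20] carried this method to piecewise continuous coefficients. A. Murakami and M. Yamasaki [12] reached bounded measurable coefficients by an argument in which no finite program occurs. Their theorem therefore does not say how such a program is related to the finite programs which it idealizes.

A fixed grid cannot settle this question, because measurable coefficients may be altered on it at will. We draw $k$ dates at random, and we allow the kernel at each pair of dates to carry an independent bounded error which keeps it non-negative. Under the conditions of [12], we prove that the difference of the two values, multiplied by $\sqrt k$, converges in law, and we identify the limit as the value of a game between relaxed optimal solutions (Theorem 2). No continuity, uniqueness, non-degeneracy or interior point is assumed.

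Two kinds of earlier results are close to this one. Limit laws for random programs of fixed dimension were given by A. Prékopa [14], A. Shapiro [15] and M. Klatt, A. Munk and Y. Zemel [7]; see [1] for error bounds when columns are sampled. For large convex problems built on a centered Gaussian matrix, deterministic limits were derived from Y. Gordon's inequality [6] in [16] and [17], and by iterative methods in [2] and [10]. In our problem both effects have the same order, and the limit is in general not their sum.

We write $xB$ and $Bw$ for products of vectors and matrices, $|\cdot|$ for the sum of the absolute values of the entries, and $y^{\otimes2}$ for the matrix $(y_iy_j)$. The symbols $\langle\ ,\ \rangle$ and $\|\cdot\|$ refer to $L^2$ or to a Euclidean space. The order of positive semidefinite matrices is denoted by $\preceq$.

The time interval is $[0,1]$. The data are an $n$ vector $c(t)$, an $m$ vector $a(t)$, and $n\times m$ matrices $B(t)$ and $\kappa(t,s,\theta)$. All are bounded Borel functions of $t,s,\theta\in[0,1]$. Put

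$$K(t,s)=\int_0^1\kappa(t,s,\theta)\,d\theta,\qquad \xi=\kappa-K,$$

$$Kw(t)=\int_0^1K(t,s)w(s)\,ds,\qquad K^*x(s)=\int_0^1x(t)K(t,s)\,dt .$$

The continuous programs are

$$\text{minimize }\langle c,x\rangle\quad\text{subject to }x\ge0,\ \ xB\ge a+K^*x,$$

$$\text{maximize }\langle a,w\rangle\quad\text{subject to }w\ge0,\ \ Bw\le c+Kw .$$

The *price* $x$ and the *plan* $w$ are bounded and measurable, and the constraints hold almost everywhere.

Let $t_p$ and $\theta_{pq}$ $(1\le p,q\le k)$ be independent and uniform on $[0,1]$, and put $K_{pq}=\kappa(t_p,t_q,\theta_{pq})$. The *finite program* is

$$\text{maximize }\frac1k\sum_pa(t_p)\cdot w_p\quad\text{subject to }w_p\ge0,\ \ B(t_p)w_p\le c(t_p)+\frac1k\sum_qK_{pq}w_q .$$

Its value is denoted by $N_k$. Given the dates, the errors $\xi_{pq}=K_{pq}-K(t_p,t_q)$ are independent and centered. The entries of a single $\xi_{pq}$ may be correlated in any way. The case $\xi=0$ is that of exact coefficients.

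The conditions of [9] and [12] take the following form.

(N. 1) *$c\ge0$, $\kappa\ge0$, and $\kappa(t,s,\theta)=0$ for $s\ge t$.*

(N. 2) *For some $\beta>0$, every non-zero entry of $B(t)$ is at least $\beta$, and no column of $B(t)$ vanishes.*

Under these conditions, Theorem 5 of [12] gives a feasible price $u$ and a feasible plan $v$ with $\langle c,u\rangle=\langle a,v\rangle$. This common value is denoted by $N$.

## § 2. Generalized programs and the limit game

In this section and the next, we replace (N. 1) and (N. 2) by the following condition, in which $R_0<R$ are fixed positive numbers.

(A) *There are feasible $u$ and $v$, with components at most $R_0$, such that $\langle c,u\rangle=\langle a,v\rangle=N$.*

For $x_p\in[0,R]^n$ and $w_p\in[0,R]^m$ put

$$L_k(x,w)=\frac1k\sum_p\big[c(t_p)\cdot x_p+a(t_p)\cdot w_p-x_pB(t_p)w_p\big]+\frac1{k^2}\sum_{p,q}x_pK(t_p,t_q)w_q,$$

$$F=\sqrt k\,(L_k-N),\qquad Y(x,w)=k^{-3/2}\sum_{p,q}x_p\xi_{pq}w_q,$$

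$$Z_k=\max_w\min_x\,(F+Y)=\min_x\max_w\,(F+Y).$$

Thus $N+Z_k/\sqrt k$ is the saddle value, on these boxes, of the Lagrangian of the finite program.

Let $X$ and $W$ be the sets of optimal prices and plans with components at most $R$. In the weak topology of $L^2$ they are compact and metrizable.

A *relaxed price* is a measurable family $\pi=(\pi_t)$ of probability measures on $[0,R]^n$ whose barycenter $x_\pi$ belongs to $X$, and such that, for almost all $t$,

$$\pi_t\{y;\ yB(t)\ge a(t)+K^*x_\pi(t)\}=1 .$$

A *relaxed plan* is such a family $\omega=(\omega_t)$ on $[0,R]^m$, with barycenter $w_\omega\in W$ and

$$\omega_t\{y;\ B(t)y\le c(t)+Kw_\omega(t)\}=1 .$$

Elements of $X$ and $W$ are included as families of point masses.

LEMMA 1. *Let $\pi$ be a relaxed price with barycenter $x$, and let $w\in W$. For almost all $t$ and $\pi_t$-almost all $y$,*

$$y\cdot(c+Kw)(t)=(a+K^*x)(t)\cdot w(t)=x(t)B(t)w(t).$$

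PROOF. Feasibility gives $y\cdot(c+Kw)\ge yBw\ge(a+K^*x)\cdot w$. The two extreme members have the same integral $N+\langle x,Kw\rangle$ with respect to $\pi_t(dy)dt$. Hence equality holds almost everywhere. Averaging in $y$ gives the last equality.

LEMMA 2. *There is a centered Gaussian field $G$ on $X\times W$, with continuous paths, such that*

$$\mathbf E\,G(x,w)G(x',w')=\int_0^1(xBw)(x'Bw')\,dt-\int_0^1xBw\,dt\int_0^1x'Bw'\,dt .$$

PROOF. We use a comparison argument of the type of [11]. Put $f_{x,w}=xBw-\int xBw\,dt$. Lemma 1 gives

$$xBw-x'Bw'=K^*(x-x')\cdot w+x'\cdot K(w-w').$$

Hence $\|f_{x,w}-f_{x',w'}\|\le\|T(x-x',w-w')\|$, where $T(x,w)$ is a constant multiple of $(K^*x,Kw)$. The operator $T$ is Hilbert–Schmidt. So $f$ is continuous from $X\times W$ into $L^2$ with its norm, and there is a centered Gaussian element $\zeta$ of the product $L^2$ space with covariance $T^*T$.

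Let $(\varphi_j)$ be an orthonormal basis of $L^2$ and let $g_j$ be independent standard normal variables. It suffices to show that the series $\sum g_j\langle f_{x,w},\varphi_j\rangle$ converges in mean in the supremum norm.

Let $\varepsilon>0$. The function $\langle\zeta,\cdot\rangle$ is uniformly continuous on $X\times W$. By dominated convergence, $X\times W$ can be divided into finitely many sets $E$ with $\mathbf E\sup_E\langle\zeta,\cdot\rangle\le\varepsilon$.

Let $S$ be the sum of the terms with $j_1<j\le j_2$. By the Sudakov–Fernique inequality [8], a centered Gaussian process with smaller increment variances has a smaller expected supremum. Thus $\mathbf E\sup_E(\pm S)\le\varepsilon$. By the Gaussian Poincaré inequality, the variance of $\sup_E(\pm S)$ is at most $\sup_{x,w}\sum_{j>j_1}\langle f_{x,w},\varphi_j\rangle^2$. This tends to zero as $j_1\to\infty$, since the range of $f$ is compact. Therefore $\mathbf E\sup|S|\le2\varepsilon$ for large $j_1$, as required.

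For a probability measure $\lambda$ on one of our boxes and a matrix $C\succeq0$, define the *maximal covariance*

$$\operatorname{mc}(\lambda,C)=\max\mathbf E\,[y\cdot g].$$

The maximum is over all joint laws in which $y$ has the law $\lambda$ and $g$ is centered normal with covariance $C$. This function is jointly continuous and vanishes when $\lambda$ is a point mass. Moreover,

$$|\operatorname{mc}(\lambda,C)-\operatorname{mc}(\lambda,C')|\le\text{const}\,|C^{1/2}-C'^{1/2}|,\qquad \operatorname{mc}(\lambda,C)\le\operatorname{mc}(\lambda,C')\ \text{ if }C\preceq C'.\tag{1}$$

For the first inequality, apply both square roots to the same standard normal vector. For the second, add to $g$ an independent normal vector of covariance $C'-C$.

Now put

$$C_\pi(s)=\iiint\big(y\,\xi(t,s,\theta)\big)^{\otimes2}\,\pi_t(dy)\,d\theta\,dt,\qquad D_\omega(t)=\iiint\big(\xi(t,s,\theta)\,y\big)^{\otimes2}\,\omega_s(dy)\,d\theta\,ds,$$

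$$\Psi(\pi,\omega)=\int_0^1\operatorname{mc}(\omega_s,C_\pi(s))\,ds-\int_0^1\operatorname{mc}(\pi_t,D_\omega(t))\,dt .$$

These depend on the errors only through the covariance matrix $\Sigma(t,s)$ of $\xi(t,s,\cdot)$, regarded as an $nm$ vector. The lower and upper values of the *limit game* are

$$Z^-=\sup_\omega\inf_\pi\{G(x_\pi,w_\omega)+\Psi(\pi,\omega)\},\qquad Z^+=\inf_\pi\sup_\omega\{G(x_\pi,w_\omega)+\Psi(\pi,\omega)\}.$$

They are Lipschitz functions of $G$ in the supremum norm, and $Z^-\le Z^+$.

The substitution

$$(a,\ c,\ B,\ \kappa(t,s,\theta))\ \longmapsto\ (-c,\ -a,\ -B^T,\ -\kappa(s,t,\theta)^T)$$

preserves (A) and exchanges prices and plans. It replaces $Z_k$ by $-Z_k$ and $Z^-$ by $-Z^+$, in law. We refer to this as *symmetry*.

## § 3. Convergence to the limit game

Suppose that the dates are the first coordinates of independent points $z_p$, with a common law $\nu$, in a product space $\Omega=[0,1]\times\Omega'$. A *test* is a Borel map $\mathbf x:\Omega\to[0,R]^n$ whose conditional law given $t$ is a relaxed price. We write $\bar x$ for its barycenter and $C_{\mathbf x}$ for the corresponding $C_\pi$. A test is inserted in $F$ and $Y$ by taking $x_p=\mathbf x(z_p)$. Put

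$$e^0_k=\frac1{\sqrt k}\sum_p\big(c(t_p)\cdot\mathbf x(z_p)-N\big),\qquad e_k(s)=\frac1{\sqrt k}\sum_p\big(\mathbf x(z_p)K(t_p,s)-K^*\bar x(s)\big).$$

Since $a+K^*\bar x-\mathbf xB\le0$, almost surely

$$F(\mathbf x,w)\le e_k^0+\frac1k\sum_qe_k(t_q)\cdot w_q\qquad\text{for all }w.\tag{2}$$

Given $z_q$, the terms of $e_k(t_q)$ with $p\ne q$ are independent and centered. Hence

$$\mathbf E\|e_k(t_q)\|^2\le\text{const}\,\big(\|K\|_{L^2}^2+k^{-1}\sup|K|^2\big).\tag{3}$$

The estimate (3) remains true if $e_k$ is formed with any other bounded kernel.

We shall also replace the $\xi_{pq}$ by *Gaussian errors*. Given the dates, these are independent centered normal matrices with uniformly bounded covariances.

LEMMA 3. *For the original errors, and for Gaussian errors, $\mathbf E\max|Y|^2$ and $\mathbf EZ_k^2$ are bounded in $k$.*

PROOF. Let $s_{pq}$ be a bound for $\|\xi_{pq}\|$, or in the Gaussian case its conditional root mean square. The maximum of $|Y|$ is attained at one of $2^{(n+m)k}$ pairs of vertices. At each pair, $Y$ is conditionally subgaussian with variance parameter at most $\text{const}\,k^{-3}\sum s_{pq}^2$. A union bound gives

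$$\mathbf E\max|Y|^2\le\text{const}\,k^{-2}\sum_{p,q}\mathbf E s_{pq}^2 .\tag{4}$$

Apply (2) and (3) to the test $u$. Together with (4), they bound the positive part of $Z_k$ in $L^2$. The negative part is bounded by symmetry.

LEMMA 4. *In order to prove that $Z^-=Z^+$ almost surely and that $Z_k\to Z^-$ in law, it suffices to treat errors of the form*

$$\xi_{pq}=\sum_l\Gamma^l_{pq}\,\phi_l(t_p)\,S_l(t_q).\tag{5}$$

*Here the sum is finite, the $\phi_l$ are bounded scalar functions, and the $S_l$ are bounded $n\times m$ matrix functions. The $\Gamma^l_{pq}$ are independent standard normal variables, independent of the dates.*

PROOF. We first pass to Gaussian errors by Lindeberg's method, with the smoothing used in [5]. Restrict every coordinate of $x$ and $w$ to the multiples of $R/k$. For either kind of errors, this changes $\max\min(F+Y)$ by $O(k^{-1/2})$ in mean. With $\gamma=k^{9/8}$ and sums over these grids, put

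$$f=\gamma^{-1}\log\sum_w\Big(\sum_xe^{-\gamma(F+Y)(x,w)}\Big)^{-1}.$$

This differs from the maximin over the grids by $O(\gamma^{-1}k\log k)=o(1)$.

The exponent is affine in the entries of the errors, with slopes $O(\gamma k^{-3/2})$. Derivatives of the logarithm of a sum of exponentials are sums of cumulants of derivatives of the exponents. Applying this to both sums, we see that the derivatives of $f$ of order $r\le3$ are $O(\gamma^{r-1}k^{-3r/2})$.

Let $\chi$ be bounded, with three bounded derivatives. Given the dates, replace the $\xi_{pq}$ one at a time by $\Sigma(t_p,t_q)^{1/2}g_{pq}$, where the $g_{pq}$ are independent standard normal $nm$ vectors. The first two moments agree. By Taylor's formula, the total change in $\mathbf E\chi(f)$ is $O(k^2\gamma^2k^{-9/2})=O(k^{-1/4})$. Hence the original and the Gaussian errors give the same limit laws.

Next let $S$ be obtained by averaging $\Sigma^{1/2}$ over the squares of a dyadic partition. By (4), the use of $S(t_p,t_q)g_{pq}$ changes $Z_k$ in mean by at most

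$$\text{const}\,\big(\|S-\Sigma^{1/2}\|_{L^2}+k^{-1/2}\big).$$

As the partition is refined, the corresponding $\Psi$ converges uniformly to the original one, by (1) and the Hölder continuity of the matrix square root. Hence $Z^-$ and $Z^+$ converge as well. Finally, the errors $S(t_p,t_q)g_{pq}$ have the law (5), with one index $l$ for each square and each column of $S$.

The next lemma constructs a nearly optimal plan which depends on each matrix $\Gamma^l$ only through a bounded number of products. The idea of studying an optimum through such an iteration comes from [2]. The iteration is an averaged splitting method (cf. [13]), and the conditioning is that of E. Bolthausen [4].

LEMMA 5. *Assume (5) and let $\varepsilon>0$. There is an integer $d$ with the following property. For $k>d$ there exist, on an enlarged probability space, a random point $w^\circ$ of the box, random $n\times d$ matrices $A_l$ and $A'_l(x)$, and independent standard normal $d$ vectors $g^l_p,h^l_p$, these vectors being independent of the dates, such that:*

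(i) *with probability tending to one, $Z_k\le\varepsilon+F(x,w^\circ)+Y(x,w^\circ)$ for all $x$;*

(ii) *up to a term tending to zero in probability, uniformly in $x$,*

$$Y(x,w^\circ)=\frac1k\sum_{p,l}\Big[\phi_l(t_p)\,x_p\cdot A_lh^l_p+S_l(t_p)w^\circ_p\cdot A'_l(x)g^l_p\Big];$$

(iii) $\displaystyle A_lA_l^T=\frac1k\sum_p\big(S_l(t_p)w_p^\circ\big)^{\otimes2}$ *and* $\displaystyle A'_l(x)A'_l(x)^T\preceq\frac1k\sum_p\phi_l(t_p)^2x_p^{\otimes2}$.

PROOF. Let $\hat x^l$ and $\hat w^l$ be the $k\times n$ matrices with rows $\phi_l(t_p)x_p$ and $S_l(t_p)w_p$. Then

$$Y(x,w)=k^{-3/2}\sum_l\operatorname{tr}\big((\hat x^l)^T\Gamma^l\hat w^l\big).$$

Write $\|x\|_k^2=k^{-1}\sum\|x_p\|^2$, and likewise for $w$ and for pairs $y=(x,w)$. Let $\Delta=R\sqrt{n+m}$ be the diameter of the product of the boxes. With probability tending to one, all the $\Gamma^l$ have operator norm at most $3\sqrt k$. In that event $|Y(x,w)|\le\Lambda\|x\|_k\|w\|_k$, with a constant $\Lambda>0$.

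Choose an integer $J$ with $\Lambda\Delta^2J^{-1/2}\le\varepsilon$, and put $\rho=\Lambda\sqrt J$. Starting from $y^0=0$, let $y^{r+1}=(x^{r+1},w^{r+1})$ be the unique saddle point on the boxes of

$$F(x,w)+Y(x,w^r)+Y(x^r,w)+\frac\rho2\|x-x^r\|_k^2-\frac\rho2\|w-w^r\|_k^2 .$$

Strong convexity and concavity give, for all $y=(x,w)$,

$$\begin{aligned}F(x^{r+1},w)&-F(x,w^{r+1})+Y(x^{r+1}-x,w^r)+Y(x^r,w-w^{r+1})\\&\le\frac\rho2\big(\|y-y^r\|_k^2-\|y-y^{r+1}\|_k^2-\|y^{r+1}-y^r\|_k^2\big).\end{aligned}$$

Replace $w^r,x^r$ on the left by $w^{r+1},x^{r+1}$. The left side becomes $(F+Y)(x^{r+1},w)-(F+Y)(x,w^{r+1})$. In the above event it changes by at most

$$\Lambda\Delta\|y^{r+1}-y^r\|_k\le\frac\rho2\|y^{r+1}-y^r\|_k^2+\frac{\Lambda^2\Delta^2}{2\rho}.$$

Let $(x^\circ,w^\circ)$ be the mean of $y^1,\dots,y^J$. Summation yields

$$(F+Y)(x^\circ,w)-(F+Y)(x,w^\circ)\le\frac{\rho\Delta^2}{2J}+\frac{\Lambda^2\Delta^2}{2\rho}\le\varepsilon .$$

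Maximizing in $w$ proves (i).

Now condition on the dates. For $r=0,\dots,J$ in turn, reveal the products $\Gamma^l\hat w^l$ and $(\Gamma^l)^T\hat x^l$ belonging to $y^r$. They determine the next iterate. For each $l$ there are $d=n(J+1)$ products with vectors on each side.

Drop the index $l$, and orthonormalize the vectors on each side as they appear. When a vector depends on the preceding ones, choose a new direction by a fixed rule. We then reveal

$$\Gamma V_1,\ \Gamma^TU_1,\ \dots,\ \Gamma V_d,\ \Gamma^TU_d,$$

where $(U_r)$ and $(V_r)$ are orthonormal systems and each vector is determined by the past.

Let $P_r$ and $Q_r$ be the projections on the spans of $U_1,\dots,U_r$ and of $V_1,\dots,V_r$. Orthogonal components of a standard normal matrix are independent. By induction, at every stage the part of $\Gamma$ between the orthogonal complements of the directions already used is conditionally standard normal, independently for different $l$. Take new independent standard normal $k$ vectors $\eta_r,\eta_r'$ and put

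$$H_r=(I-P_{r-1})\Gamma V_r+P_{r-1}\eta_r,\qquad H'_r=(I-Q_r)\Gamma^TU_r+Q_r\eta'_r .$$

Each of these is standard normal given the past. So all of them, for all $l$, are independent of one another and of the dates.

The product $H'_j\cdot V_r$ equals $U_j\cdot\Gamma V_r$ for $j<r$, and equals $\eta'_j\cdot V_r$ for $j\ge r$. Consequently

$$\Gamma V_r=H_r+\sum_{j=1}^d(H'_j\cdot V_r)U_j-E_r,\qquad E_r=P_{r-1}\eta_r+\sum_{j\ge r}(\eta'_j\cdot V_r)U_j,$$

and $\mathbf E\|E_r\|^2=d$. In terms of the matrices with these columns, $\Gamma V=H+UH'^TV-E$.

The matrix $\hat w$ belonging to $w^\circ$ satisfies $\hat w=VV^T\hat w$. Hence

$$\Gamma\hat w=HV^T\hat w+UH'^T\hat w-EV^T\hat w .$$

Let $h_p$ and $g_p$ be the rows of $H$ and $H'$, and put

$$A=k^{-1/2}\hat w^TV,\qquad A'(x)=k^{-1/2}\hat x^TU .$$

Substitution in $Y$ gives (ii), with a remainder at most $\text{const}\,k^{-1/2}\sum_l\|E^l\|$. Finally, (iii) follows from $\hat w=VV^T\hat w$ and $UU^T\preceq I$.

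THEOREM 1. *Assume* (A). *Then $Z^-=Z^+$ almost surely. If $Z$ denotes this common value, then $Z_k\to Z$ in law and $\mathbf EZ_k\to\mathbf EZ$.*

PROOF. By Lemma 3, convergence of the means will follow from convergence in law. By Lemma 4, we may assume (5). The sequence $Z_k$ is tight. Let $Z'$ be the limit in law of a subsequence.

It is enough to show that $Z'$ is stochastically at most $Z^-$. Indeed, symmetry then shows that $Z'$ is stochastically at least $Z^+$. As $Z^-\le Z^+$, the three laws coincide and $Z^-=Z^+$ almost surely.

*Step 1. Passage to a limit.* Fix $\varepsilon>0$ and apply Lemma 5. Let

$$z_p=\big(t_p,\ (g_p^l,h_p^l)_l,\ \theta'_p\big),$$

where the $\theta_p'$ are new independent uniform variables. The $z_p$ are independent, with a law $\nu$ which does not depend on $k$. Let $\mathcal D$ be a countable set of tests, dense in the set of all tests for the norm of $L^2(\nu)$. Let $\Pi_k$ be the empirical measure of the points $(z_p,w_p^\circ)$.

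Consider the countable list

$$Z_k,\quad\Pi_k,\quad A_l,\quad A'_l(\mathbf x),\quad e_k^0(\mathbf x),\quad e_k(\mathbf x)\qquad(\mathbf x\in\mathcal D).$$

The random measures $\Pi_k$ are tight, the matrices are bounded by (iii), and the last two items obey the central limit theorem in Hilbert space. Along a further subsequence the list converges jointly in law to

$$Z',\quad\Pi,\quad A_l,\quad A'_l(\mathbf x),\quad e^0(\mathbf x),\quad e(\mathbf x).$$

The first marginal of $\Pi(dz,dy)$ is $\nu$. Let $\omega_t$ be the conditional law of $y$ given $t$ under $\Pi$, and let $w(t)$ be its barycenter.

The following three limits hold jointly with the list. In each case we approximate by continuous functions of the list and use [3], Theorem 3.2.

(a) *If $f\in L^1(\nu)$ and $\chi$ is continuous, then $\int f(z)\chi(y)\,d\Pi_k\to\int f(z)\chi(y)\,d\Pi$.*

Replacing $f$ by a bounded continuous $f'$ changes either side in mean by at most $\sup|\chi|\,\|f-f'\|_{L^1}$.

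(b) *For $\mathbf x\in\mathcal D$, we have $k^{-1}\sum_qe_k(t_q)\cdot w_q^\circ\to\langle e,w\rangle$.*

Let $\mathcal E$ denote averaging in $s$ over the intervals of a dyadic partition. For $\mathcal Ee_k$ and $\mathcal Ee$ the assertion follows from (a). The difference $e_k-\mathcal Ee_k$ is formed with the kernel $K-\mathcal EK$, so (3) controls its contribution. As the partition is refined, $\mathcal EK\to K$ and $\mathcal Ee\to e$ in $L^2$.

(c) *We have $\min_xL_k(x,w^\circ)\to\langle a,w\rangle-R\delta$, where*

$$\delta=\iint\big|\big(B(t)y-c(t)-Kw(t)\big)^+\big|\,\omega_t(dy)\,dt .$$

Minimizing each coordinate of $x$ shows that the left side is the same functional of $\Pi_k$ as the right side is of $\Pi$. This functional is continuous when $a,c,B,K$ are continuous. Approximate the data in $L^1$ by uniformly bounded continuous data. The mean error is at most a constant times the $L^1$ distance, plus $O(1/k)$ for the terms with $p=q$.

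*Step 2. The family $\omega$ is a relaxed plan.* By (i) and Lemma 3, $\min_xL_k(x,w^\circ)\ge N-o(1)$ in probability. So (c) gives $\langle a,w\rangle-R\delta\ge N$. On the other hand, (A) gives

$$\langle a,w\rangle\le\langle uB-K^*u,w\rangle=N+\langle u,Bw-c-Kw\rangle\le N+R_0\delta .$$

As $R_0<R$, we obtain $\delta=0$ and $\langle a,w\rangle=N$. This proves the assertion.

*Step 3. The Gaussian field.* For $\mathbf x\in\mathcal D$ and a fixed $w'\in W$, the variable $e_k^0+\langle e_k,w'\rangle$ is the centered and normalized sum of the terms $\mathbf x(z_p)\cdot(c+Kw')(t_p)$. By Lemma 1 these terms equal $(\bar xBw')(t_p)$. In particular, the auxiliary coordinates of $z_p$ disappear.

It follows that the random continuous functions $e^0(\mathbf x)+\langle e(\mathbf x),\cdot\rangle$ on $W$, for $\mathbf x\in\mathcal D$, have the same joint law as the functions $G(\bar x,\cdot)$. The $\bar x$ are dense in $X$. By Lemma 2, these functions determine a copy of $G$ for which, almost surely,

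$$e^0(\mathbf x)+\langle e(\mathbf x),w'\rangle=G(\bar x,w')\qquad\text{for all }\mathbf x\in\mathcal D,\ w'\in W .$$

We may therefore take for $w'$ the random plan $w$.

*Step 4. The errors.* Fix a realization of the limit list, and define on $\Omega$

$$\eta(z)=\sum_l\phi_l(t)A_lh^l,\qquad\zeta_{\mathbf x}(z)=\sum_lS_l(t)^TA'_l(\mathbf x)g^l .$$

Under $\nu$, and given $t$, these vectors are centered normal. By (5), (iii) and (a), the covariance of $\eta$ is $D_\omega(t)$, and that of $\zeta_{\mathbf x}$ is $\preceq C_{\mathbf x}(t)$. Given $t$, the measure $\Pi$ couples $\omega_t$ with the law of $\zeta_{\mathbf x}$. Hence (1) gives

$$\int y\cdot\zeta_{\mathbf x}\,d\Pi\le\int_0^1\operatorname{mc}(\omega_s,C_{\mathbf x}(s))\,ds .$$

Insert a test in (i), use (2) and (ii), and pass to the limit by (a) and (b). Almost surely, for every $\mathbf x\in\mathcal D$,

$$Z'\le\varepsilon+G(\bar x,w)+\int\mathbf x\cdot\eta\,d\nu+\int_0^1\operatorname{mc}(\omega_s,C_{\mathbf x}(s))\,ds .\tag{6}$$

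The right side is continuous in $\mathbf x$ for the norm of $L^2(\nu)$. So (6) holds for all tests simultaneously, and the test may now depend on the realization.

Let $\pi$ be any relaxed price. For each $t$, couple $\pi_t$ with the conditional law of $-\eta$ so as to attain the maximal covariance. This is an optimal transport problem with quadratic cost, and the couplings can be chosen measurably in $t$ ([19], Corollary 5.22). Using the coordinate $\theta'$, we realize them by a test $\mathbf x$ with conditional law $\pi$. For this test,

$$\int\mathbf x\cdot\eta\,d\nu=-\int_0^1\operatorname{mc}(\pi_t,D_\omega(t))\,dt .$$

Thus (6) gives $Z'\le\varepsilon+G(x_\pi,w_\omega)+\Psi(\pi,\omega)$ for every $\pi$. Hence $Z'\le\varepsilon+Z^-$. Since $\varepsilon$ is arbitrary, $Z'$ is stochastically at most $Z^-$, and the proof is complete.

## § 4. Limit theorems for the continuous linear programs

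We return to (N. 1) and (N. 2). Choose positive $\alpha$ and $\mu$ with $|a|,|c|\le\alpha$ and $|\kappa|\le\mu$. Fix any $R$ larger than $(\alpha/\beta)e^{\mu/\beta}$ and than the suprema of the components of the solutions $u,v$ of [12]. Then (A) holds.

LEMMA 6. *Almost surely, $Z_k=\sqrt k\,(N_k-N)$.*

PROOF. We use Levinson's bounds [9] in discrete form. Number the dates in increasing order. The plan $0$ is feasible. Every feasible plan satisfies

$$\beta|w_p|\le\alpha+\frac\mu k\sum_{q<p}|w_q|,$$

so that $|w_p|\le(\alpha/\beta)e^{\mu/\beta}$. The finite duality theorem gives an optimal plan and an optimal price. The latter minimizes $k^{-1}\sum c(t_q)\cdot x_q$ subject to

$$x_q\ge0,\qquad x_qB(t_q)\ge a(t_q)+\frac1k\sum_{p>q}x_pK_{pq}.$$

Define numbers $h_q$ by $\beta h_q=\alpha+(\mu/k)\sum_{p>q}h_p$. They do not exceed $(\alpha/\beta)e^{\mu/\beta}$. Replace each component of $x_q$ by its minimum with $h_q$.

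The cost and the right sides do not increase, and the right sides at the date $t_q$ are now at most $\beta h_q$. By (N. 2), each left side is either unchanged or at least $\beta h_q$. So the new price is optimal. The Lagrangian therefore has a saddle point in the boxes, with value $N_k$.

Theorem 1 and Lemma 6 together give the main result.

THEOREM 2. *Let the data be bounded Borel functions satisfying* (N. 1) *and* (N. 2)*, and let $N_k$ be the value of the random finite program of § 1. Then $\sqrt k\,(N_k-N)$ converges in law to*

$$Z=\sup_\omega\inf_\pi\Big\{G(x_\pi,w_\omega)+\int_0^1\operatorname{mc}(\omega_s,C_\pi(s))\,ds-\int_0^1\operatorname{mc}(\pi_t,D_\omega(t))\,dt\Big\},$$

*where $\omega$ and $\pi$ range over the relaxed plans and prices. The supremum and the infimum may be interchanged almost surely, and*

$$\mathbf EN_k=N+k^{-1/2}\,\mathbf EZ+o(k^{-1/2}).$$

THEOREM 3. *Under the assumptions of Theorem 2, the following statements hold.*

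(a) *If $\xi=0$, then $Z=\max_{w\in W}\min_{x\in X}G(x,w)$.*

(b) *Suppose that $xBw$ is the same function $f$ for all $x\in X$ and $w\in W$, as happens when the optimal solutions are unique. Then $Z$ is normal, with mean $\psi=\sup_\omega\inf_\pi\Psi$ and variance $\int f^2dt-(\int f\,dt)^2$, which may be zero.*

(c) *Suppose that $X=\{u\}$ and $W=\{v\}$, and that for almost all $t$ the instantaneous program*

$$\text{maximize }(a+K^*u)(t)\cdot y\quad\text{subject to }y\ge0,\ \ B(t)y\le(c+Kv)(t)$$

*and its dual have unique solutions. Then $\psi=0$.*

PROOF. In (a) we have $\Psi=0$. In (b) the field $G$ is a single normal variable. In (c), Lemma 1 shows that $v(t)$ and $u(t)$ solve the instantaneous programs. A probability measure on a feasible set whose barycenter is optimal is carried by the optimal set. Hence all relaxed solutions consist of point masses, and $\Psi=0$.

In the following examples $0<\sigma\le1$, and $\epsilon_1,\epsilon_2$ are independent symmetric signs determined by $\theta$. The objective is $\int w_3\,dt$, and the first constraint is $w_1+w_2\le1$. Entries of $\kappa$ which are not mentioned are zero.

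EXAMPLE 1. *The two effects do not add.* Let $I_1=(1/2,3/4]$ and $I_2=(3/4,1]$. Let the second constraint be $w_3\le(Kw)_2$, where $\kappa_{2j}=1+\sigma\epsilon_j$ for $s<1/2$ and $t\in I_j$ $(j=1,2)$.

Every relaxed price has $x_1=1/4$ before time $1/2$, and is the point mass at $(0,1)$ afterwards. The second integral in $\Psi$ vanishes, and $C_\pi(s)=(\sigma^2/4)\operatorname{diag}(1,1,0)$ for $s<1/2$. If $b_j$ is the increment of a Brownian bridge over $I_j$, then

$$G=-\frac{b_1+b_2}4+\sum_{j=1}^2b_j\int_0^{1/2}w_j\,ds .$$

Maximizing over the relaxed plans, we find

$$Z=-\frac{b_1+b_2}4+\frac12\,\mathbf E_g\max_j\Big(b_j+\frac\sigma2g_j\Big)=\frac1{4\sqrt2}\,\mathbf E_g|\zeta+\sigma g| .$$

Here $\zeta=\sqrt2(b_1-b_2)$ and the $g$'s are independent standard normal variables, and only the $g$'s are integrated. The limit is neither normal nor a translate of the limit $|\zeta|/(4\sqrt2)$ for exact coefficients.

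EXAMPLE 2. *Uniqueness does not remove the bias.* Add the constraints $w_3\le(Kw)_2$, $w_3\le(Kw)_3$ and $w_4\le1$. For $s<t$ let

$$\kappa_{21}=\kappa_{32}=1,\qquad\kappa_{24}=1+\sigma\epsilon_1,\qquad\kappa_{34}=1+\sigma\epsilon_2 .$$

Complementary slackness shows that the only optimal solutions are

$$v=\Big(\frac12,\frac12,\frac{3t}2,1\Big),\qquad u=\Big(\frac{1-t}2,\frac12,\frac12,1-t\Big).$$

Here $uBv=3/2$, so $G=0$. Relaxed plans have $w_4=1$. Hence the first integral in $\Psi$ vanishes, and $D_\omega(t)=\sigma^2t\operatorname{diag}(0,1,1,0)$. The best relaxed price puts equal masses on $(x_2,x_3)=(1,0)$ and $(0,1)$, with maximal covariance $\sigma\sqrt{t/\pi}$. Therefore $\sqrt k\,(N_k-N)\to-2\sigma/(3\sqrt\pi)$ in probability.

EXAMPLE 3. *The bias may have a threshold.* Fix $0<\tau<1$. Take, besides the first constraint, $w_3\le(Kw)_2$ and $w_3\le(Kw)_3$, with

$$\kappa_{2j}=1+\sigma\epsilon_j,\qquad\kappa_{3j}=1-\sigma\epsilon_j\qquad(s<\tau<t,\ j=1,2).$$

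Theorem 3 (b) applies, with variance $\tau(1-\tau)(1-2\tau)^2$. In relaxed solutions, $\eta=w_1-w_2$ before time $\tau$ and $\zeta=x_2-x_3$ after time $\tau$ have arbitrary laws on $[-1,1]$. Identifying these variables with their laws, we have

$$\frac{\sqrt2}\sigma\Psi=\int_0^\tau\operatorname{mc}(\eta_s,1)\,ds\,\Big(\int_\tau^1\mathbf E\zeta_t^2\,dt\Big)^{1/2}-\int_\tau^1\operatorname{mc}(\zeta_t,1)\,dt\,\Big(\int_0^\tau(1+\mathbf E\eta_s^2)\,ds\Big)^{1/2}.$$

Let $\rho$ be the maximum of $\operatorname{mc}(\eta,1)^2/(1+\mathbf E\eta^2)$ over laws on $[-1,1]$; numerically $\rho\approx0.337$. By Schwarz's inequality,

$$\max_\eta\frac{\int\operatorname{mc}(\eta_s,1)\,ds}{\big(\int(1+\mathbf E\eta_s^2)\,ds\big)^{1/2}}=\sqrt{\rho\tau},\qquad\sup_{\zeta\neq0}\frac{\int\operatorname{mc}(\zeta_t,1)\,dt}{\big(\int\mathbf E\zeta_t^2\,dt\big)^{1/2}}=\sqrt{1-\tau}.$$

The supremum is approached by small multiples of truncated normal variables. Since $\zeta=0$ gives $\Psi=0$, we conclude that $\psi=0$ for $\tau\ge1/(1+\rho)$, and that $\psi<0$ for smaller $\tau$.

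The lower bound on the non-zero entries in (N. 2) cannot simply be omitted from Theorem 2. Maximize $\int w\,dt$ subject to $0\le w\le1$ and $t^2w(t)\le\int_0^tw\,ds$. The plan $w=1$ and a unit price on the constraint $w\le1$ show that duality holds, with $N=1$. Yet induction on the dates gives $N_k=0$ almost surely.

Theorem 3 (a) has the form of Shapiro's minimax limit theorem [15], in which the strategy sets are fixed and of finite dimension. When $a,c,B,K$ vanish and the errors are scalar with constant variance, Theorem 1 gives a formula of the kind obtained from Gordon's inequality in [16] and [17]. Theorem 2 joins the two effects, for measurable coefficients and a measurable covariance of the errors.
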